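# A uniform bound on the size of spectral coarse spaces for Darcy flow in high-contrast media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral coarse spaces make two-level preconditioners for Darcy flow robust, provided that enough local eigenvectors are kept. Parallel codes fix this number in advance, while existing theory justifies a fixed number only under geometric restrictions on the medium. We prove that a fixed number suffices whenever the permeability is given locally by a finite formula made of arithmetic operations, exponentials, logarithms, analytic functions on compact sets, and case distinctions. The number depends on the formula but not on the values of its parameters, so contrasts may diverge, channels may pinch off, and inclusions may touch. More precisely, the counting function of the local spectral problem is bounded by the Weyl term of the Laplacian plus a uniform lower-order term. The proof rests on a uniform piecewise weighted Poincaré inequality in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We deduce a priori condition number bounds for cell-centered discretizations, a bound with optimal exponent for log-permeabilities of finite smoothness, and contrast-independent local approximation rates.

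**Key words.** preconditioner, domain decomposition, spectral coarse space, weighted Poincaré inequality, Weyl's law, o-minimality

**MSC codes.** 65N55, 65F08, 35P15, 03C64

## 1. Introduction

Much of the cost of a subsurface flow simulation lies in the pressure equation, whose permeability $\kappa$ may span many orders of magnitude. Two-level domain decomposition methods [20] remain effective in this regime if their coarse spaces are built from local spectral problems [9, 19]. A basic example, posed on a box $K$ with sides at most $H$, is
$$
-\operatorname{div}(\kappa\nabla u)=\lambda\kappa u\ \text{ in }K,\qquad \kappa\nabla u\cdot n=0\ \text{ on }\partial K. \tag{1.1}
$$
The condition number is then controlled by the first eigenvalue that is left out. Such an estimate does not say how many eigenvectors must be kept.

The question is pressing for the preconditioner of Ye, Fu, Chung, and Huang [23], who solve a cell-centered version of (1.1) on non-overlapping coarse elements. Their theorem assumes an eigenvalue threshold. Their implementation instead presets one number of eigenvectors for all elements, in order to balance the load. They suggest the number of channels as a guide, and note that it is hardly ever known for a complex medium.

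Most a priori results fix the geometry. For a given set of inclusions, Galvis and Efendiev [9] find one small eigenvalue per inclusion, and Chung, Jiang, and Wang [4] locate the spectral gap and derive a Weyl law in the limit of infinite contrast. Pechstein and Scheichl [16] prove weighted Poincaré inequalities for quasi-monotone coefficients. In these works the constants depend on the shapes involved, and they can degenerate when a neck closes. Convex pieces are an exception [15]. For $\kappa=e^{tV}$ with a fixed, possibly degenerate $V$, the low spectrum as $t\to\infty$ is studied in [6, 12]. Closest to our approach are two unweighted results of A. and G. Valette: the Poincaré–Wirtinger inequality on a fixed subanalytic domain [21], and an inequality uniform over o-minimal families for functions that vanish on the boundary [22].

In this paper, we replace geometric hypotheses by the hypothesis that the medium has a finite description. Let $\kappa_p$ be given by a formula with arbitrary real parameters $p$ (Definition 3.1). Examples are networks of boundedly many curved fractures, truncated log-normal expansions of any variance, and neural networks of fixed architecture. We prove in Theorem 4.6 that the number of eigenvalues of (1.1) below $\lambda$ satisfies
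$$
\mathcal N(\lambda;\kappa_p,K)\le c_d|K|\lambda^{d/2}+C(1+\lambda H^2)^{d/2-1/3} \tag{1.2}
$$
for all $p$, $K$ and $\lambda>0$. Here $c_d=(2\pi)^{-d}|B_1|$ is Weyl's constant, so the leading term is that of $\kappa\equiv1$ and cannot be lowered.

Under a sampling assumption on the cell values, it follows that the preconditioner of [23], with any preset number $L\ge L_0$ of eigenvectors, has condition number at most $C(1+(H/h)^2L^{-2/d})$ (Theorem 4.8). The formula enters only through $L_0$, and its parameters do not enter at all. For a coarse space of the type in [9], the mesh size $h$ is replaced by the overlap width. We do not obtain a numerical value for $L_0$.

The proof integrates out one variable at a time, which raises two difficulties. First, the integral of a formula need not be a formula. Integrals of subanalytic functions are understood [5], but that class excludes log-normal fields of unbounded variance. We construct antiderivatives up to a bounded factor, uniformly in the parameters. This is a parametric counterpart of asymptotic integration in Hardy fields of finite rank [18]. Second, the gradient of an average must be controlled. For this we adapt a selection argument from the proof of the Yomdin–Gromov parametrization theorem [10, 17].

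Section 2 recalls the discretization, the preconditioners, and the facts from o-minimality that we use. Section 3 defines permeability models, and Section 4 contains the analysis. Section 5 gives examples and further consequences, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The model problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a box. All boxes and cubes are axis-parallel. We consider $-\operatorname{div}(\kappa\nabla u)=f$ with scalar $\kappa>0$ and the no-flux boundary condition. The fine mesh consists of cubes $\tau$ with side $h$, center $x_\tau$ and permeability value $\kappa_\tau$. For a box $K$ made of fine cells, put
$$
a_K(u)=h^{d-2}\sum_{e}\kappa_e[u]_e^2,\qquad s_K(u)=h^d\sum_{\tau\subset K}\kappa_\tau u_\tau^2 .
$$
The first sum runs over the interior faces of $K$, $[u]_e$ is the jump across $e$, and $\kappa_e$ is the harmonic mean of the two adjacent values. Thus
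$$
\min(\kappa_\tau,\kappa_{\tau'})\le\kappa_e\le2\min(\kappa_\tau,\kappa_{\tau'}). \tag{2.1}
$$
The lowest-order Raviart–Thomas method with velocity elimination [1, 23] leads to the matrix $\mathsf A$ of the form $a=a_\Omega$.

Let $0=\lambda_1(K)\le\lambda_2(K)\le\cdots$ be the eigenvalues of $a_K$ relative to $s_K$, with $\lambda_{L+1}(K)=\infty$ if $K$ has at most $L$ cells. If $\Pi_K$ is the $s_K$-orthogonal projection onto the first $L$ eigenvectors, then
$$
a_K(u-\Pi_Ku)\le a_K(u),\qquad s_K(u-\Pi_Ku)\le a_K(u)/\lambda_{L+1}(K). \tag{2.2}
$$

### 2.2. Two-level overlapping preconditioners

Partition $\Omega$ into cubes $K_1,\dots,K_N$ of side $H$ made of fine cells. Adding $m$ layers of cells within $\Omega$ gives boxes $K_i^m$. We assume $1\le m\le H/h$ and $K_i^m\ne\Omega$. The local matrix $\mathsf A_i$ represents $a_{K_i^m}$ plus a term $2h^{d-2}\kappa_\tau u_\tau^2$ for each face on $\partial K_i^m\cap\Omega$, where $\tau$ is the inner cell. The preconditioner is
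$$
\mathsf P^{-1}=\mathsf R_0^{\mathsf T}(\mathsf R_0\mathsf A\mathsf R_0^{\mathsf T})^\dagger\mathsf R_0+\sum_{i=1}^N\mathsf R_i^{\mathsf T}\mathsf A_i^{-1}\mathsf R_i ,
$$
where $\mathsf R_i$ restricts to $K_i^m$ and the columns of $\mathsf R_0^{\mathsf T}$ span the coarse space. We treat two choices.

* **(I)** The space of [23], spanned by the first $L$ eigenvectors of each $K_i$, extended by zero.
* **(II)** A space in the manner of [9], spanned by the first $L$ eigenvectors of each $K_i^m$, multiplied by $\chi_i$. Here $\chi_i\ge0$ vanishes outside $K_i^{m-1}$, $\sum_i\chi_i=1$, and $|[\chi_i]_e|\le C(d)/m$.

We write $\operatorname{cond}(\mathsf P^{-1}\mathsf A)$ for the ratio of the extreme nonzero eigenvalues. The overlap is bounded in terms of $d$, and $\mathsf R_i\mathsf A\mathsf R_i^{\mathsf T}\le\mathsf A_i$ by (2.1). Additive Schwarz theory [20], in the semidefinite form of [23, Section 4], therefore gives the following.

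**Lemma 2.1.** *Suppose that every $u$ equals $u_0+\sum_{i\ge1}u_i$, with $u_0$ in the coarse space, $u_i$ supported in $K_i^m$, and $a(u_0)+\sum_{i\ge1} u_i\cdot\mathsf A_iu_i\le C_0\,a(u)$. Then $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le C(d)\,C_0$.*

### 2.3. Definable sets and functions

A *restricted analytic function* agrees on $[-1,1]^n$ with a function analytic near that cube, and is zero elsewhere. A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ using real constants, $+$, $\cdot$, $<$, $\exp$, and restricted analytic functions. This is the structure $\mathbb R_{\mathrm{an},\exp}$. If $\exp$ is not used, the object is *globally subanalytic*. Derivatives, one-sided limits, infima and inverses of definable functions are definable. A *definable family* is one that is definable jointly in its parameter and its variable.

We use three published results.

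**(F1) O-minimality** [7, 8]. Given $r$ and finitely many definable sets and functions, there is a finite cylindrical partition into $C^r$ cells, compatible with the sets, on each of which the functions are $C^r$. A point can be chosen definably from each nonempty member of a definable family. The members of such a family have a bounded number of connected components. The boundary of a definable set has measure zero.

**(F2) Description by terms** [7, Corollary 4.7]. The domain of a definable function is a finite union of definable sets on each of which the function is a *term*. A term is a composition of constants, coordinates, $+$, $-$, $\cdot$, restricted analytic functions, $\exp$ and $\log$, with $\log t=0$ for $t\le0$.

**(F3) Preparation** [13, 14]. Let $g_0,\dots,g_s$ be positive globally subanalytic functions of $(z,y)\in X\subset\mathbb R^n\times\mathbb R$. Then $X$ has a finite partition into globally subanalytic cells such that on each cell either $y$ is a function of $z$, or
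$$
C^{-1}g_i\le b_i(z)\,|y-\theta(z)|^{r_i}\le Cg_i\qquad(0\le i\le s).
$$
Here $b_i$ and $\theta$ are globally subanalytic and $r_i\in\mathbb Q$.

For definable objects depending on a parameter $p$ and a variable $x\in\mathbb R^j$, we say that a property holds *piecewise* if, for some finite partition of the $(p,x)$-domain into cells, it holds on every cell whose fibers over $p$ are open in $\mathbb R^j$. These cells are the *pieces*. The other cells have fibers of measure zero and are discarded. No parameter value is excluded by this convention.

We write $A\lesssim B$ for $A\le CB$ with $C$ independent of $p$, $x$ and the test functions, and $A\approx B$ for a two-sided bound.

## 3. Permeability models and local spectral problems

**Definition 3.1.** A *permeability model* is a definable family of functions $\kappa_p:\mathbb R^d\to(0,\infty)$, $p\in\mathcal P\subset\mathbb R^k$, such that each $\kappa_p$ and each $1/\kappa_p$ is bounded on bounded sets.

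The set $\mathcal P$ need not be compact, and the bounds may depend on $p$ in any way. For fixed $n$, each of the following is a model.

1. Piecewise constant media whose regions are Boolean combinations of $n$ polynomial inequalities of degree at most $n$. The coefficients and the permeability values are the parameters.
2. Fields $\exp(\sum_{j\le n}p_j\phi_j)$, $p\in\mathbb R^n$, where the modes $\phi_j$ are piecewise polynomial, or analytic near a closed box and zero outside it. This covers every realization of a truncated Karhunen–Loève expansion with such modes.
3. Fields $\exp\big(\sum_{j\le n}\alpha_j\exp(-|x-z_j|^2/\ell_j^2)\big)$ with arbitrary amplitudes, centers and widths.
4. Exponentials of neural networks with $n$ neurons, ReLU, tanh or softplus activations, and arbitrary weights.

Sums, products, real powers, translations and dilations of models are models. So are media that switch between two models according to the level sets of a third.

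Let $\mathcal N(\lambda;\kappa,K)$ be the number of eigenvalues of (1.1) in $[0,\lambda)$, and put
$$
E_\lambda(u)=\int_K\kappa\,(|\nabla u|^2-\lambda u^2),\qquad u\in H^1(K).
$$
By the min-max principle, $\mathcal N$ is the largest dimension of a subspace on which $E_\lambda$ is negative definite. It is also the least codimension of a subspace on which $E_\lambda\ge0$. In particular, $\mathcal N$ is subadditive when $K$ is partitioned into boxes.

The discrete results require two assumptions.

**Assumption A.** There is a permeability model such that, for every $i$, the field $\kappa$ coincides on $K_i^{m+1}$ with some member $\kappa_{p_i}$.

The parameters may change from one element to the next, so the global complexity of the medium may grow with $N$.

**Assumption B.** For some $\eta\ge1$, one of the following holds.

* **(B1)** Every $\kappa_\tau$ is within a factor $\eta$ of the mean of $\kappa$ over $(x_\tau+[-h,h]^d)\cap\Omega$.
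* **(B2)** For every $\tau$ we have $\kappa_\tau=\kappa(x_\tau)$, and $x_\tau$ lies in a closed cube $R$ of side $3h$ with $\kappa\ge\kappa_\tau/\eta$ on $R\cap\Omega$.

Rule (B1) can be applied to any medium on any mesh. Rule (B2) is point sampling with resolved channels, and it allows arbitrarily thin barriers. Section 5.1 shows that neither assumption can simply be omitted.

## 4. Analysis

### 4.1. Approximate antiderivatives

The first lemma is a form of the valuation inequality for subanalytic functions (cf. [7]).

**Lemma 4.1.** *Let $g_0,\dots,g_s$ be positive globally subanalytic functions of $(p,z)\in X\subset\mathbb R^k\times\mathbb R^s$. Then $X$ is a finite union of globally subanalytic sets on each of which $\prod_n g_n^{\nu_n}\approx c(p)$, for some $\nu\in\mathbb Q^{s+1}\setminus\{0\}$ and some function $c>0$.*

*Proof.* The case $s=0$ is trivial. For $s\ge1$, write $z=(z',z_s)$ and apply (F3) in $z_s$. On a cell where $z_s$ is a function of $(p,z')$, take $b_n=g_n$ and $r_n=0$. Choose $s$ linearly independent rational vectors $\nu^{(l)}$ orthogonal to $(r_0,\dots,r_s)$. Then
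$$
\prod_n g_n^{\nu_n^{(l)}}\approx\prod_n b_n^{\nu_n^{(l)}}.
$$
The right-hand sides are $s$ positive globally subanalytic functions of $(p,z')$, with $z'\in\mathbb R^{s-1}$. The induction hypothesis applies to them and gives a nontrivial combination $\nu$ of the $\nu^{(l)}$. ∎

**Lemma 4.2.** *Let $w(p,y)>0$ be definable, with $y\in\mathbb R$. Then, piecewise, there is a definable function $W$, of class $C^1$ in $y$, such that $\partial_yW\approx w$.*

*Proof.* Primes denote $y$-derivatives. The fibers of each piece are intervals, and by (F1) all functions below may be taken as smooth as needed. It suffices to obtain $|W'|\approx w$, since the sign can then be corrected on each fiber.

*Step 1: a class closed under differentiation.* By (F2), we may assume that $w$ is a term. Let $e=(e_1,\dots,e_s)$ list $y$ and all subterms of $w$ of the form $\exp(\cdot)$ or $\log(\cdot)$. Let $\mathcal A$ consist of the functions built from constants, $p$ and $e$ by arithmetic operations, with $1/0=0$, and by restricted analytic functions. Every subterm of $w$ lies in $\mathcal A$, and every member of $\mathcal A$ is a globally subanalytic function of $(p,e)$.

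The derivative of a member of $\mathcal A$ is piecewise in $\mathcal A$. To see this, choose pieces on which each denominator and each argument of a logarithm has constant sign, and each argument of a restricted analytic function stays inside or outside the closed cube. Then apply the chain rule, first by induction over the subterms of $w$, and then over the construction of $\mathcal A$.

*Step 2: a recursion.* Put $\gamma_{-1}=1$. For $n=0,\dots,s$, define
$$
w_n=w/\gamma_{n-1},\qquad \gamma_n=w_n'/w_n,\qquad q_n=\gamma_n/\gamma_{n-1}.
$$
Piecewise, $\gamma_n$ is identically zero or nowhere zero, and in the first case we stop. Since $q_n=w_n/w_{n+1}$, we have
$$
w_n'=q_nw,\qquad(\log|q_n|)'=\gamma_n(1-q_{n+1}) \tag{4.1}
$$
whenever these quantities are defined.

If $w_0,\dots,w_s$ are all defined, then they are piecewise globally subanalytic functions of $(p,e)$, with $e\in\mathbb R^s$. By Lemma 4.1, piecewise,
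$$
\prod_{n=0}^s|w_n|^{\nu_n}\approx c(p),\qquad\nu\ne0. \tag{4.2}
$$
Only finitely many $\nu$ occur. Fix $\delta\in(0,\frac12]$ such that $\delta\sum_{n>l}|\nu_n|\le|\nu_l|/2$ for each of them, where $l$ is its first nonzero index. Refine the pieces so that each $|q_n|$ with $n\ge1$ stays in one of the ranges $[0,\delta]$, $(\delta,7)$, $[7,\infty)$.

Put $t_0=y$ and $t_l=\log|q_{l-1}|$ for $l\ge1$. If $l=0$ or $|q_l|\le\delta$, then (4.1) gives
$$
\tfrac12|\gamma_{l-1}|\le|t_l'|\le\tfrac32|\gamma_{l-1}|,\qquad\text{and hence}\qquad|w_lt_l'|\approx w. \tag{4.3}
$$

*Step 3: some ratio is not small.* Suppose that $|q_n|>\delta$ for some $n\ge1$, and take the least such $n$. If $|q_n|<7$, then $W=w_n$ works by (4.1).

If $|q_n|\ge7$, put $l=n-1$ and $\rho=1/q_l$. Then (4.3) holds, and $\rho'=\gamma_{l-1}(q_n-1)$ by (4.1). Using $t_l$ as the variable on the fiber, we get $|d\rho/dt_l|\ge4$. The function $\rho$ is monotone and has constant sign. Hence $t_l$ has a finite limit $t^*(p)$ at the end toward which $|\rho|$ decreases, and $|\rho|\ge4|t_l-t^*|$. Therefore
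$$
\Big|\frac{d\log|w_l|}{dt_l}\Big|=\frac{|\gamma_l|}{|t_l'|}\le\frac2{|\rho|}\le\frac1{2|t_l-t^*|}.
$$
So $W=(t_l-t^*)w_l$ satisfies $|W'|\approx|w_lt_l'|\approx w$.

*Step 4: all ratios are small.* In the remaining case, (4.3) holds for every index reached. We claim that some $|w_l|$ varies by a bounded factor on each fiber. This is clear if some $\gamma_l$ vanishes.

Otherwise (4.2) applies, and we let $l$ be the first nonzero index of $\nu$. The logarithmic derivative of the product is $\sum_n\nu_n\gamma_n$. Since $|\gamma_n|\le\delta|\gamma_l|$ for $n>l$, it has the constant sign of $\nu_l\gamma_l$ and modulus at least $|\nu_l\gamma_l|/2$. By (4.2), the integral of $|\gamma_l|$ over the fiber is bounded, which proves the claim.

Let $\bar w(p)$ be the value of $w_l$ at a definably chosen point of the fiber. Then $W=\bar w(p)\,t_l$ works by (4.3). ∎

### 4.2. A uniform weighted Poincaré inequality

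**Lemma 4.3.** *Let $w>0$ be monotone and integrable on an interval of length $\ell$. Then $\inf_c\int|v-c|^2w\le\ell^2\int|v'|^2w$ for every bounded $C^1$ function $v$.*

*Proof.* With $\mu=\int w$, the Cauchy–Schwarz inequality gives
$$
\mu\inf_c\int|v-c|^2w=\iint_{y<z}|v(y)-v(z)|^2w(y)w(z)\le\ell\int|v'(t)|^2\Big(\int_{y<t}w\Big)\Big(\int_{z>t}w\Big)dt .
$$
One of the last two factors is at most $\ell w(t)$, and the other is at most $\mu$. ∎

To make the induction close, we measure gradients through an arbitrary bounded map. Let $V\subset\mathbb R^j$ be open and let $\varphi:V\to\mathbb R^n$ be $C^1$. We call $(v,G)$ a *$\varphi$-pair* on $V$ if $v$ is bounded and $C^1$, $G\ge0$ is continuous, and
$$
|Dv(x)\xi|\le G(x)\,|D\varphi(x)\xi|\qquad(x\in V,\ \xi\in\mathbb R^j).
$$

**Lemma 4.4.** *Let $U_p\subset\mathbb R^j$, $w_p:U_p\to(0,\infty)$ and $\varphi_p:U_p\to[-1,1]^n$ be definable families. There is $M$ with the following property. Whenever $w_p$ is integrable, $U_p$ is, up to a null set, a disjoint union of at most $M$ open sets $V$ on which $\varphi_p$ is $C^1$ and*
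$$
\inf_c\int_V|v-c|^2w_p\le M\int_VG^2w_p\qquad\text{for all $\varphi_p$-pairs }(v,G)\text{ on }V.
$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Write $x=(x',y)$ and suppress $p$. Every construction below is definable in $p$, and it suffices to treat each of finitely many pieces.

*Step 1: choice of the last coordinate.* Adding components to $\varphi$ strengthens the assertion. We add $x_l/\sqrt{1+x_l^2}$ for $l=1,\dots,j$. Piecewise, $\varphi$ is $C^1$ and one fixed component $\varphi_i$ maximizes $|\partial_y\varphi_i|$, this maximum being positive. On a piece, $(x',y)\mapsto(x',\varphi_i)$ is then a $C^1$ diffeomorphism. The assertion is invariant under it if the Jacobian is absorbed into $w$. We may thus assume that
$$
|y|\le1,\qquad|\partial_y\varphi_i|\le1\quad\text{for all }i,
$$
and that $\varphi$ contains the components $x_l/\sqrt{1+x_l^2}$ for $l<j$.

*Step 2: parametrization of the fibers by mass.* Apply Lemma 4.2 with parameter $(p,x')$, and then (F1). We reduce to a piece
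$$
U=\{(x',y):x'\in U',\ \alpha(x')<y<\beta(x')\}
$$
on which $w$ is monotone in $y$, and on which a definable $C^1$ function $W$ satisfies $\partial_yW\approx w$. Let $W_\pm(x')$ be the limits of $W$ at the two ends of the fiber. Then
$$
\mu(x'):=W_+-W_-\approx\int_\alpha^\beta w\,dy .
$$
The set where $\mu=\infty$ is definable, and it is null when $w$ is integrable. We discard it and refine $U'$ so that $W_\pm$ are $C^1$.

With $\sigma=(W-W_-)/\mu$, the map $(x',y)\mapsto(x',\sigma)$ is a $C^1$ diffeomorphism onto $U'\times(0,1)$. Write its inverse as $y=T(x',\sigma)$. On each fiber,
$$
\mu\,d\sigma\approx w\,dy. \tag{4.4}
$$
Let $I=[\frac13,\frac23]$. If $\sigma\in I$, then both $(\alpha,y)$ and $(y,\beta)$ have $w$-mass $\gtrsim\mu$. On one of them $w\le w(x',y)$, and its length is at most $2$. Hence $w(x',y)\gtrsim\mu$, and $\partial_\sigma T\approx\mu/w\lesssim1$. The map $\Phi(x',\sigma)=\varphi(x',T(x',\sigma))$ therefore satisfies
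$$
|\partial_\sigma\Phi|\lesssim1\quad\text{on }U'\times I. \tag{4.5}
$$

*Step 3: a map on the base.* This step is void if $j=1$. For each $x'$, choose definably pairs $(i_l,\sigma_l)$, $l=1,\dots,j-1$, with $\sigma_l\in I$, that maximize
$$
\big|\det\big(\nabla_{x'}\Phi_{i_l}(x',\sigma_l)\big)_{l}\big| .
$$
The maximum exists by compactness, and it is positive because of the components added in Step 1. By Cramer's rule, every $\nabla_{x'}\Phi_i(x',\sigma)$ with $\sigma\in I$ is a combination of the chosen vectors with coefficients in $[-1,1]$.

Refine $U'$ so that the $i_l$ are constant and the $\sigma_l$ are $C^1$. Let $\psi:U'\to[-1,1]^{2j-2}$ have the components $\sigma_l(x')$ and $\psi_l(x')=\Phi_{i_l}(x',\sigma_l(x'))$. The chain rule gives
$$
\nabla_{x'}\Phi_{i_l}(x',\sigma_l)=\nabla\psi_l-\partial_\sigma\Phi_{i_l}(x',\sigma_l)\,\nabla\sigma_l .
$$
Together with (4.5), this yields
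$$
|D_{x'}\Phi(x',\sigma)\xi|\lesssim|D\psi(x')\xi|\qquad(\sigma\in I,\ \xi\in\mathbb R^{j-1}). \tag{4.6}
$$

*Step 4: averaging.* Apply the induction hypothesis to $(U',\mu,\psi)$. Let $V'$ be one of the resulting sets, put $V=U\cap(V'\times\mathbb R)$, and let $(v,G)$ be a $\varphi$-pair on $V$. Define
$$
\bar v(x')=3\int_Iv(x',T(x',\sigma))\,d\sigma,\qquad\bar G(x')=3\int_IG(x',T(x',\sigma))\,d\sigma .
$$
Differentiation under the integral gives $|D\bar v\,\xi|\le3\int_IG\,|D_{x'}\Phi\,\xi|\,d\sigma$. By (4.6), $(\bar v,C\bar G)$ is a $\psi$-pair on $V'$. By Jensen's inequality and (4.4), $\bar G^2\mu\lesssim\int G^2w\,dy$. Hence
$$
\inf_c\int_{V'}|\bar v-c|^2\mu\,dx'\lesssim\int_VG^2w. \tag{4.7}
$$

On each fiber we have $|\partial_yv|\lesssim G$. Lemma 4.3 therefore gives a constant $c(x')$ with $\int|v-c(x')|^2w\,dy\lesssim\int G^2w\,dy$. Again by Jensen's inequality and (4.4), $|\bar v-c(x')|^2\mu\lesssim\int|v-c(x')|^2w\,dy$. Thus
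$$
\int_V|v-\bar v|^2w\lesssim\int_VG^2w. \tag{4.8}
$$
Combining (4.7) and (4.8) completes the induction. ∎

**Theorem 4.5.** *For every permeability model there is $M$ such that, for all $p$ and $H$, every box $K$ with sides at most $H$ is, up to a null set, a disjoint union of at most $M$ open sets $V$ satisfying*
$$
\inf_c\int_V\kappa_p|u-c|^2\le MH^2\int_V\kappa_p|\nabla u|^2\qquad\text{for all }u\in H^1(K).
$$

*Proof.* Let $x_0$ be a corner of $K$, and include $K$ and $H$ among the parameters. Apply Lemma 4.4 to $U=(K-x_0)/H$, $w(x)=\kappa_p(x_0+Hx)$ and $\varphi(x)=x$, with $G=|\nabla v|$. Scaling back gives the inequality for $u\in C^1(\overline K)$, and density gives it for $u\in H^1(K)$. ∎

### 4.3. The uniform Weyl bound

If $\int_V\kappa_pu=0$ for every set $V$ of Theorem 4.5, then $E_\lambda(u)\ge0$ for $\lambda H^2\le1/M$. Thus $\mathcal N\le M$ for such $\lambda$. Cutting $K$ into $\lceil H\sqrt{M\lambda}\,\rceil^d$ equal boxes gives
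$$
\mathcal N(\lambda;\kappa_p,K)\lesssim(1+\lambda H^2)^{d/2} \tag{4.9}
$$
for all $\lambda>0$, uniformly in $p$, $K$ and $H$. We now remove the dependence on the model from the leading term.

**Theorem 4.6.** *For every permeability model there is $C$ such that (1.2) holds for all $p$, all $\lambda,H>0$, and all boxes $K$ with sides at most $H$.*

*Proof.* Translations and dilations can be included in the model, so we take $H=1$ and $K\subset(0,1)^d$ open. By (4.9), we may assume $\lambda\ge1$. Put $\varepsilon=\lambda^{-1/3}$ and $\omega=\sqrt{\kappa_p}$.

*Step 1: the bad set is thin.* Let $B$ consist of the points of $K$ near which $\omega$ is not $C^2$, and of those where $\partial_l^2\omega<-\varepsilon^{-2}\omega$ for some $l$. These sets form a definable family. Points of the first kind form a null set by (F1). On a line parallel to the $l$-th axis, the remaining points with $\partial_l^2\omega<-\varepsilon^{-2}\omega$ form boundedly many intervals. Since $\omega>0$, Sturm's comparison theorem bounds the length of each by $\pi\varepsilon$. Hence $|B|\lesssim\varepsilon$.

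We claim that $B\cup\partial K$ is covered by $\lesssim\varepsilon^{1-d}$ closed cubes of an $\varepsilon$-grid. This is Vitushkin's argument (see [25]). The set $Z=\partial B\cup\partial K$ is null, so we can shift the grid to have no vertex in $Z$. For each cube meeting $Z$, take a face $F$ of least dimension that meets $Z$, allowing the cube itself. Then $\dim F\ge1$, and the relative interior of $F$ contains a whole component of $Z\cap\operatorname{aff}F$. There are $\lesssim\varepsilon^{1-d}$ such affine subspaces. Each contains boundedly many components by (F1), and each face belongs to at most $2^d$ cubes. Finally, a cube meeting $B$ but not $Z$ lies in $B$, and such cubes are counted by volume. This proves the claim. Let $S$ be the union of the covering cubes.

*Step 2: localization.* Put
$$
\vartheta=\tfrac\pi2\min\{1,(\varepsilon^{-1}\operatorname{dist}_\infty(\cdot,S)-1)_+\},\qquad u_1=u\cos\vartheta,\qquad u_2=u\sin\vartheta .
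$$
We have the standard localization identity $|\nabla u_1|^2+|\nabla u_2|^2=|\nabla u|^2+|\nabla\vartheta|^2u^2$. It gives
$$
E_\lambda(u)\ge E_\Lambda(u_1)+E_\Lambda(u_2),\qquad\Lambda=\lambda+3\varepsilon^{-2}.
$$

The function $u_1$ is supported in $\lesssim\varepsilon^{1-d}$ grid cubes. Apply (4.9) to their intersections with $K$. We obtain $E_\Lambda(u_1)\ge0$ under
$$
\lesssim\varepsilon^{1-d}(1+\Lambda\varepsilon^2)^{d/2}\lesssim\lambda^{d/2-1/3}
$$
linear conditions on $u$.

The function $u_2$ has compact support in $K\setminus S$, where $\omega$ is $C^2$ and $\Delta\omega\ge-d\varepsilon^{-2}\omega$. For $v=\omega u_2\in H_0^1(K)$, integration by parts gives
$$
E_\Lambda(u_2)=\int_K|\nabla v|^2+\Big(\frac{\Delta\omega}\omega-\Lambda\Big)v^2\ge\int_K|\nabla v|^2-(\Lambda+d\varepsilon^{-2})v^2 .
$$
The Dirichlet Laplacian on a box has at most $c_d|K|t^{d/2}$ eigenvalues below $t$, as one sees by counting lattice points with positive coordinates in an ellipsoid. Hence $E_\Lambda(u_2)\ge0$ under at most
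$$
c_d|K|\big(\lambda+(d+3)\lambda^{2/3}\big)^{d/2}\le c_d|K|\lambda^{d/2}+C\lambda^{d/2-1/3}
$$
further conditions. Adding the two counts proves (1.2). ∎

### 4.4. Discrete eigenvalues and the condition number

Theorem 4.6 passes to conforming Galerkin methods by the min-max principle. The cell-centered scheme needs a separate argument.

**Lemma 4.7.** *Let Assumption B hold, and let $K\subset\Omega$ be a box of fine cells with sides at most $H$. Suppose that $\kappa$ agrees with a member of a given model on $K$ and on one further layer of cells. Then*
$$
\lambda_{L+1}(K)\ge c\,L^{2/d}H^{-2}\qquad\text{for all }L\ge L_0,
$$
*where $L_0$ depends only on the model, and $c>0$ only on $d$ and $\eta$.*

*Proof.* In this proof, implied constants depend only on $d$ and $\eta$. Let $X$ be the set of cell centers in $K$, and let $\pi$ be the coordinatewise projection onto the box $\operatorname{conv}X$. Extend a cell function $u$ to the infinite lattice of centers as $u\circ\pi$, and let $\hat u$ be its multilinear interpolant. For a cube $Q$ of this lattice, let $X_Q\subset X$ be the image of its vertices under $\pi$.

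We define a box $\hat K$ and a weight $\hat\kappa$ as follows.

* Under (B1), $\hat K=(\operatorname{conv}X+[-h,h]^d)\cap\Omega$ and $\hat\kappa=\kappa$.
* Under (B2), $\hat K=\operatorname{conv}X+[-3h,3h]^d$, and $\hat\kappa(x)$ is the infimum of $\kappa$ over $\pi(x+[-h,h]^d)$.

In both cases, $\hat K$ has sides at most $6H$, and $\hat\kappa$ belongs to a model determined by the given one. Put $\mu_Q=\int_{Q\cap\hat K}\hat\kappa$. We use two properties.

(i) If $x_\tau\in X_Q$, then $\mu_Q\lesssim h^d\kappa_\tau$.

(ii) For each $\tau\subset K$ there is a cube $Q$ within distance $3h$ of $x_\tau$ with $\mu_Q\gtrsim h^d\kappa_\tau$. Moreover, $x_\tau$ and $X_Q$ lie in a lattice box $Y\subset X$ with sides at most $3h$, all of whose cell values are $\gtrsim\kappa_\tau$.

Under (B1), property (i) holds because $\mu_Q>0$ and $x_\tau\in X_Q$ imply $Q\subset x_\tau+[-h,h]^d$. For (ii), take the cube with vertex $x_\tau$ that has the largest $\mu_Q$, put $Y=X_Q$, and use (i).

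Under (B2), property (i) follows from the definition of $\hat\kappa$. For (ii), let $R_0$ be the cube of side $h$ concentric with $R$. Since $\pi(R)=R\cap\operatorname{conv}X$, we have $\hat\kappa\ge\kappa_\tau/\eta$ on $R_0$. Take $Q$ with $|Q\cap R_0|\ge2^{-d}h^d$, so that $Q\subset R$, and put $Y=R\cap X$.

On $Q$, the quantity $h^2|\nabla\hat u|^2$ is bounded by a multiple of the sum of the squared jumps of $u$ within $X_Q$. For $Q$ and $Y$ as in (ii), the values of $\hat u$ on $Q$ are convex combinations of values of $u$ on $Y$. Therefore
$$
u_\tau^2\lesssim\mu_Q^{-1}\int_{Q\cap\hat K}\hat\kappa\hat u^2+\sum_{e\text{ within }Y}[u]_e^2 .
$$
Multiply this by $h^d\kappa_\tau$ and sum over $\tau$. Each cube and each face occurs boundedly often. By (i), (ii) and (2.1), there is $C_1=C_1(d,\eta)$ with
$$
\int_{\hat K}\hat\kappa|\nabla\hat u|^2\le C_1a_K(u),\qquad s_K(u)\le C_1\Big(\int_{\hat K}\hat\kappa\hat u^2+h^2a_K(u)\Big).
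$$
Suppose that $\lambda\le1/(2C_1h^2)$ and $a_K(u)<\lambda s_K(u)$. Then $s_K(u)\le2C_1\int\hat\kappa\hat u^2$, so the Rayleigh quotient of $\hat u$ is less than $2C_1^2\lambda$. Since $u\mapsto\hat u$ is injective,
$$
\#\{k:\lambda_k(K)<\lambda\}\le\mathcal N(2C_1^2\lambda;\hat\kappa,\hat K). \tag{4.10}
$$

Define $\Lambda$ by $c_d(6H)^d\Lambda^{d/2}=L/2$. By Theorem 4.6, $\mathcal N(\Lambda;\hat\kappa,\hat K)\le L/2+O(L^{1-2/(3d)})$, which is at most $L$ once $L\ge L_0$. Now (4.10) gives
$$
\lambda_{L+1}(K)\ge\min\{\Lambda/(2C_1^2),\ 1/(2C_1h^2)\}.
$$
We may assume $L<(H/h)^d$, so that $h^{-2}\ge L^{2/d}H^{-2}$. The claim follows. ∎

We can now bound the condition number without any hypothesis on the eigenvalues.

**Theorem 4.8.** *Under Assumptions A and B, there are $L_0$, depending only on the model, and $C$, depending only on $d$ and $\eta$, such that for every $L\ge L_0$*
$$
\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le
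\begin{cases}
C\big(1+(H/h)^2L^{-2/d}\big)&\text{for coarse space (I)},\\[2pt]
C\big(1+(H/(mh))^2L^{-2/d}\big)&\text{for coarse space (II)}.
\end{cases}
$$
*In particular, $L_0$ and $C$ are independent of $h$, $H$, $N$ and all the parameters $p_i$.*

*Proof.* For (I), put $u_i=u-\Pi_{K_i}u$ on $K_i$, extended by zero. By (2.1) and (2.2),
$$
a(u_i)\le8dh^{-2}s_{K_i}(u_i)\le\frac{8d}{h^2\lambda_{L+1}(K_i)}\,a_{K_i}(u).
$$
For (II), put $r_i=u-\Pi_{K_i^m}u$ on $K_i^m$ and $u_i=\chi_ir_i$. The discrete product rule, (2.1) and (2.2) give
$$
a(u_i)\le2a_{K_i^m}(r_i)+\frac{C}{(mh)^2}s_{K_i^m}(r_i)\le\Big(2+\frac C{(mh)^2\lambda_{L+1}(K_i^m)}\Big)a_{K_i^m}(u).
$$
In both cases $u_i$ vanishes outside $K_i^{m-1}$, so $u_i\cdot\mathsf A_iu_i=a(u_i)$. The function $u_0=u-\sum_iu_i$ lies in the coarse space. Bounded overlap gives $a(u_0)\le2a(u)+C\sum_ia(u_i)$ and $\sum_ia_{K_i^m}(u)\le Ca(u)$. The boxes $K_i^m$ have sides at most $3H$, so Lemmas 4.7 and 2.1 finish the proof. ∎

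With overlap proportional to $H$, choice (II) has a bounded condition number with a coarse space of dimension at most $L_0N$.

## 5. Examples and further consequences

### 5.1. The role of the assumptions

**Example 5.1 (counting channels is not enough).** Let $K=(-1,1)^3$, $0<\varepsilon\le\frac18$, $\rho_0=1$ and $\rho_{j+1}=\varepsilon\rho_j^3$. Put
$$
\kappa=1+\sum_{j=1}^n\rho_j^{-3}\mathbf 1_{\{|x|<\rho_j\}}.
$$
Every superlevel set of $\kappa$ is convex, so there is a single inclusion at every level. Let $u_j$ equal $1$ for $4\rho_{j+1}\le|x|\le\rho_j$, vanish for $|x|\le2\rho_{j+1}$ and for $|x|\ge2\rho_j$, and be linear in $|x|$ in between. These $n$ functions have essentially disjoint supports, and
$$
\int\kappa u_j^2\ge c,\qquad\int\kappa|\nabla u_j|^2\le C(\rho_{j-1}^{-3}\rho_j+\rho_j^{-3}\rho_{j+1})=2C\varepsilon .
$$
Hence there are $n$ eigenvalues of size $O(\varepsilon)$, with $n$ arbitrary. Assumption A cannot be replaced by a bound on the number of channels.

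**Example 5.2 (unresolved point sampling).** Let $K=(0,H)^2$, with $\kappa=\kappa^*$ for $|x_1-x_2|<h/2$ and $\kappa=1$ elsewhere. These fields belong to a single model. If $\kappa_\tau=\kappa(x_\tau)$, then only the $H/h$ diagonal cells carry the value $\kappa^*$, and no two of them share a face. Their indicator functions give $H/h$ eigenvalues of size at most $8/(\kappa^*h^2)$. Lemma 4.7 thus fails without Assumption B, while it holds for the same medium under (B1).

### 5.2. Log-permeabilities of finite smoothness

Uniformity in the parameters also gives bounds for media that have no finite description. As in Yomdin's work [24], we approximate locally by polynomials, whose coefficients may be arbitrarily large. Write $r=n+\theta$ with an integer $n\ge0$ and $0<\theta\le1$. Let $[g]_r$ be the largest $\theta$-Hölder seminorm of the $n$-th order derivatives of $g$.

**Theorem 5.3.** *Let $K$ be a box with sides at most $H$, and suppose that $b=H^r[\log\kappa]_r<\infty$. Then*
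$$
\mathcal N(\lambda;\kappa,K)\le C(d,r)\big(1+b^{d/r}+(\lambda H^2)^{d/2}\big).
$$
*The exponent $d/r$ cannot be lowered.*

*Proof.* Cut $K$ into $j^d$ equal boxes, with $j=\lceil1+b^{1/r}\rceil$. On each of them, $\log\kappa$ differs from a Taylor polynomial $P$ of degree $n$ by at most $C(d,r)$. The Rayleigh quotients of $\kappa$ and $e^P$ are therefore comparable. The functions $e^P$ with $\deg P\le n$ form one model. By subadditivity and (4.9), $\mathcal N\le Cj^d(1+\lambda H^2/j^2)^{d/2}$, which is the stated bound.

For sharpness, take $K=(0,1)^d$ and $\log\kappa=\alpha\sum_l\cos(2\pi jx_l)$, with $\alpha=\log(72dj^2)$. Then $b\le Cj^r\log j$ for $j\ge2$. For $1\le k<j$, consider the piecewise linear function of $t$ that equals $1$ for $|t-k/j|\le1/(3j)$ and $0$ for $|t-k/j|\ge1/(2j)$. Its slope has modulus $6j$ on a set of length $1/(3j)$, where the cosine is at most $-\frac12$. It equals $1$ on a set of the same length where the cosine is at least $\frac12$. Its one-dimensional Rayleigh quotient is thus at most $36j^2e^{-\alpha}$. The tensor products have essentially disjoint supports and quotients at most $\frac12$. Hence $\mathcal N(1;\kappa,K)\ge(j-1)^d$. ∎

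For $\kappa=e^{tV}$ with a fixed $V\in C^r(\overline K)$, the number of eigenvalues below a fixed threshold is therefore $O(t^{d/r})$ as $t\to\infty$. Here $t$ is proportional to the logarithm of the contrast, and nothing is assumed about the critical points of $V$.

### 5.3. Local approximation of harmonic functions

Multiscale methods rely on the decay of the singular values of the restriction of $\kappa$-harmonic functions to a smaller set [2]. Inserting Theorem 4.6 into the iteration of [2, 3] makes this decay independent of the parameters. For finer rates in the uniformly elliptic setting, see [11].

**Corollary 5.4.** *Let $K\subset K^*$ be concentric cubes of sides $H$ and $2H$. For every $p$ and every $n\ge n_0$, the space of $\kappa_p$-harmonic functions in $H^1(K^*)$ has a subspace of codimension at most $n$ on which*
$$
\int_K\kappa_p|\nabla u|^2\le\exp\big(-c\,n^{1/(d+1)}\big)\int_{K^*}\kappa_p|\nabla u|^2 .
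$$
*Here $c>0$ depends only on $d$, and $n_0$ only on the model.*

*Proof.* Take concentric cubes $K^*=Q_0\supset\dots\supset Q_J=K$ with gaps $H/(2J)$. Caccioppoli's inequality gives
$$
\int_{Q_{l+1}}\kappa_p|\nabla u|^2\le16J^2H^{-2}\int_{Q_l}\kappa_pu^2 .
$$
For each $l<J$, require $u$ to be orthogonal in $L^2(Q_l,\kappa_p)$ to the eigenfunctions of $Q_l$ with eigenvalues below $16eJ^2H^{-2}$. Each step then reduces the energy by a factor $e$. By Theorem 4.6, this takes at most $C(d)J^{d+1}$ conditions once $J$ exceeds a threshold depending on the model. Choose $J=\lfloor(n/C(d))^{1/(d+1)}\rfloor$. ∎

## 6. Conclusion

For a permeability given by a finite formula, the local spectral problem has, up to a uniform lower-order term, no more low eigenvalues than the Laplacian. Under Assumptions A and B, one preset number of eigenvectors therefore serves all coarse elements and all parameter values. This justifies the practice adopted in [23] for load balancing. Example 5.1 shows that the number of channels alone cannot give such a guarantee.

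Two questions remain open. The first is to bound $L_0$ explicitly by the length of the formula. The second is whether Lemma 4.2 holds in larger o-minimal structures. It is the only step that uses more than (F1), so all our results would extend with it.
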